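# A Sharp Smoothness Threshold for Polynomial Series Quantile Regression with Bounded Design Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Chernozhukov, Chetverikov and Fernández-Val proved that quantile regression (QR) on tensor-product polynomials attains the optimal $L^2$ rate when the Hölder smoothness $s$ exceeds the dimension $d$. We show that this threshold cannot be lowered. Suppose that the design density on $[0,1]^d$ is bounded above and away from zero, and that the conditional density is bounded, Lipschitz, and bounded away from zero at the quantiles of interest. With $m\le n^{1/2-\delta}$ series terms, we prove that the $L^2$ error is at most of order
$$\sqrt{m/n}+m^{-s/d}+m^{1-2s/d}.$$
For every $\varepsilon>0$, this bound is attained up to a factor $m^{\varepsilon}$ by a regression with i.i.d. Gaussian errors and an irregular design density whose bounds depend on $\varepsilon$. The last term has no analog in least squares. In the worst case over such models, every deterministic choice of $m\to\infty$, $m\le n$, misses the optimal rate if $s<d$, and the error diverges if $s<d/2$. On the same models, least squares is rate-optimal for $s>d/2$ and consistent for all $s>0$. We also find the exact worst-case exponents of the population QR-series approximation error.

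## 1. Introduction

Series QR estimates a conditional quantile function by minimizing the check loss of Koenker and Bassett [12] over a growing linear space. Belloni, Chernozhukov, Chetverikov and Fernández-Val [4], hereafter BCCF, developed a general theory for this method. For tensor-product polynomials with $m$ terms and an $s$-smooth quantile function on $[0,1]^d$, their Lemma 1 bounds the population approximation error by $m^{-s/d}$ in $L^2$ and by $m^{1-s/d}$ in the sup norm. Their Corollary 1 then yields the optimal $L^2$ rate $n^{-s/(2s+d)}$. Both results require $s>d$.

Least squares on the same polynomials attains this rate as soon as $s>d/2$, and its population approximation is nearly best in $L^2$ for every $s>0$ [3, 8]. One might therefore suspect that the condition $s>d$ is a by-product of the proofs. In this paper we show that it reflects a property of the estimator.

Our first set of results concerns the population problem. For design densities bounded above and away from zero, and under standard conditions on the conditional density, the QR-series approximation error is at most of order $m^{-s/d}+m^{1-2s/d}$ in $L^2$, and $m$ times this in the sup norm. Both bounds are attained up to a factor $m^{\varepsilon}$ in models $Y=g(X)+N(0,1)$ whose density bounds depend on $\varepsilon$. Thus the $L^2$ bound in Lemma 1 of BCCF fails for every $s<d$, and its sup-norm exponent cannot be improved.

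Our second set of results concerns the estimator. We prove the upper bound stated in the abstract, uniformly in the quantile index. For the densities we consider, it extends Corollary 1 of BCCF to all $s>0$ and relaxes their condition $m^3\log^2n=o(n)$ to $m^2\le n^{1-\delta}$. We then prove a matching lower bound for every deterministic choice of $m$. For example, for twice differentiable functions of three covariates, the best worst-case rate of polynomial median regression is $n^{-1/6}$, up to an arbitrarily small loss in the exponent, while least squares attains $n^{-2/7}$. With five covariates the worst-case error of median regression diverges.

The cause is the linear growth of the check loss. A polynomial can have a spike of height $m^2b^2$ on a corner of volume $m^{-2}$. When this height exceeds one, the spike adds only about $b^2$ to the loss, which is the cost of an ordinary approximation error of size $b$. Its $L^2$ norm, however, is $mb^2$. The main task is to construct a design under which the minimizer actually produces such a spike.

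Our work relates to three strands of the literature. The first consists of upper bounds for series QR. Chao, Volgushev and Cheng [7] refined the Bahadur representation of BCCF, and Cattaneo, Feng and Shigida [6] obtained optimal rates under weak conditions for local bases, which exclude global polynomials. Madrid Padilla, Tansey and Chen [14] measure the error of sieve QR in a Huber-type distance, which does not detect the spikes studied here.

The second strand is Steklov's problem on the growth of orthogonal polynomials; see Rakhmanov [16] and Aptekarev, Denisov and Tulyakov [2]. The closest antecedent of our example is Denisov [9], who showed that such polynomials can grow at a power rate for weights bounded both above and below. For $s\ge d$, our sup-norm lower bound is a linear effect of this kind. The third strand consists of recent sup-norm lower bounds for polynomial least squares [18, 19]. These linear effects cannot produce a loss in $L^2$, because a weighted least squares projection is bounded in $L^2$. To our knowledge, the term $m^{1-2s/d}$ and its consequences are new.

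Several tools in the proofs are classical. Lemma 1 is an inequality of Plancherel–Pólya type. Lemma 2 is a Logvinenko–Sereda inequality, proved along the lines of Kovrijkine [13]; see also [15]. Lemma 4 uses divided differences and a discrete form of the exponential representation of Herglotz functions. The new ingredients are a polynomial whose growth adapts to the saturation of the loss, a one-sided inequality that produces the design density by duality, and a lemma that separates the spike from sampling noise.

**Plan of the paper.** Section 2 sets up the framework, Section 3 states the results, and Section 4 describes the example. The proofs are in the Appendix.

**Notation.** We write $\sigma=s/d$. Integrals, the volume $|I|$, and the norms $\|\cdot\|_r$ refer to Lebesgue measure on $\mathcal X=[0,1]^d$, and $\|y\|_I=\sup_I|y|$. The relations $\lesssim$ and $\asymp$ hide constants independent of $m$ and $n$. The symbol $\ell$ denotes a quantity $C\log^Cn$ that may change between appearances. We let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise, and put $\mathcal H(y)=\int H(y)$. The function $H$ is convex and satisfies $H(2t)\le4H(t)$.

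## 2. Polynomial Series Framework

### 2.1. Model, Approximation and Estimator

We observe an i.i.d. sample from $Y=Q(U,X)$, where $U\sim\mathrm{Uniform}(0,1)$ is independent of $X\in\mathcal X$ and $Q$ is strictly increasing in $U$. Let $\mathcal U\subset(0,1)$ be compact. For $k\ge2$, let $\mathcal P$ be the space of polynomials of degree less than $k$ in each variable. Its dimension is $m=k^d$.

With $\rho_u(z)=(u-1\{z<0\})z$, define
$$L(p)=\mathrm E[\rho_u(Y-p(X))-\rho_u(Y-Q(u,X))],\qquad L_n(p)=\mathbb E_n[\rho_u(Y_i-p(X_i))].$$
The *QR-series approximation* $p_u$ minimizes $L$ over $\mathcal P$, and its error is $R(u,\cdot)=Q(u,\cdot)-p_u$. The *QR-series estimator* $\hat Q(u,\cdot)$ minimizes $L_n$ over $\mathcal P$. We assume $m\le n$, so that the design matrix has full rank almost surely, and break ties by taking the barycenter of the solution set. Adding an element of $\mathcal P$ to $Y$ shifts both $p_u$ and $\hat Q$ by that element.

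### 2.2. Regularity Conditions

Let $r$ be the largest integer strictly below $s$. The Hölder norm $\|g\|_{(s)}$ is the least $C$ such that the derivatives of $g$ of order at most $r$ are bounded by $C$ and those of order $r$ are $(s-r)$-Hölder with constant $C$.

**Condition H.** *The following hold with constants independent of $n$, $x\in\mathcal X$ and $u\in\mathcal U$.*

- *H.1. The density of $X$ satisfies $1/K\le f_X\le K$.*
- *H.2. The density $y\mapsto f_{Y|X}(y|x)$ is bounded and Lipschitz on $\mathbb R$, and $f_{Y|X}(Q(u,x)|x)$ is bounded away from zero.*
- *H.3. The norm $\|Q(u,\cdot)\|_{(s)}$ is bounded.*

Condition H.1 is the primitive condition that BCCF give for their eigenvalue assumption, and H.2 corresponds to their Condition S.2. Put $\psi(t|x)=F_{Y|X}(Q(u,x)+t\,|\,x)-u$. Then $|\psi(t|x)|\asymp|t|\wedge1$, and so
$$L(p)=\mathrm E\int_0^{p(X)-Q(u,X)}\psi(t|X)\,dt\ \asymp\ \mathcal H(p-Q(u,\cdot)).\tag{2.1}$$

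The lower bounds use the class $\mathcal G(s,K)$ of models
$$Y=g(X)+\Phi^{-1}(U),\qquad \|g\|_{(s)}\le1,\qquad 1/K\le f_X\le K,$$
where $\Phi$ is the standard normal distribution function. These models satisfy Condition H and Conditions S.1–S.3 of BCCF. Mean regression and median regression estimate the same function in this class.

## 3. Worst-Case Theory for the Approximation and the Estimator

### 3.1. Approximation Error

Our first main result gives the exact exponents for the population problem.

**Theorem 1 (QR-series approximation error).** *Let $s>0$ and $\alpha_m=m^{-\sigma}+m^{1-2\sigma}$.*

*(i) Under Condition H, uniformly over $u\in\mathcal U$,*
$$\|R(u,\cdot)\|_2\lesssim\alpha_m,\qquad \|R(u,\cdot)\|_\infty\lesssim m\,\alpha_m .$$

*(ii) For every $u\in(0,1)$ and $\varepsilon\in(0,1)$ there is $K=K(d,u,\varepsilon)$ such that, for each large $m$, some model in $\mathcal G(s,K)$ satisfies*
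$$\|R(u,\cdot)\|_2>m^{-\varepsilon}\alpha_m,\qquad \|R(u,\cdot)\|_\infty>m^{1-\varepsilon}\alpha_m .$$
*Moreover, a single model in $\mathcal G(s,K)$ satisfies both inequalities for infinitely many $m$.*

In particular, when $s<d/2$ the approximations $p_u$ can be unbounded in $L^2$, although the best uniform approximations converge at rate $m^{-s/d}$.

### 3.2. Rate of Convergence of the Estimator

Define $\varrho_n=\sqrt{m/n}+m^{-\sigma}+m^{1-2\sigma}$.

**Theorem 2 (Uniform-in-$u$ upper bound).** *Suppose that Condition H holds for some $s>0$ and that $m^2\le n^{1-\delta}$ for some $\delta>0$. Then*
$$\sup_{u\in\mathcal U}\|\hat Q(u,\cdot)-Q(u,\cdot)\|_2\lesssim_P\varrho_n,\qquad \sup_{u\in\mathcal U}\mathcal H(\hat Q(u,\cdot)-Q(u,\cdot))\lesssim_P m/n+m^{-2\sigma}.$$

**Theorem 3 (Lower bound).** *Let $s>0$, $u\in(0,1)$ and $\varepsilon\in(0,1)$, and take $K$ from Theorem 1. Let $m=m_n\to\infty$ be deterministic with $m\le n$. Put $r_n=m^{-\varepsilon}\varrho_n$ if $m\le\sqrt n\log^{2d}n$, and $r_n=n$ otherwise. Then there is a sequence of models in $\mathcal G(s,K)$ under which*
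$$\mathrm P\big(\|\hat Q(u,\cdot)-Q(u,\cdot)\|_2>r_n\big)\to1 .$$
*Moreover, there is a single model in $\mathcal G(s,K)$ under which this convergence holds along a subsequence.*

Optimizing over $m$ gives the best rate that the method can guarantee. Define
$$a(\sigma)=\begin{cases}\sigma/(2\sigma+1), & \sigma\ge1,\\ (2\sigma-1)/(4\sigma-1), & 3/4\le\sigma\le1,\\ \sigma-1/2, & 1/2\le\sigma\le3/4.\end{cases}$$

**Corollary 1 (Best attainable exponent).** *Fix $u\in\mathcal U$ and $\varepsilon\in(0,1)$.*

*(i) If $\sigma\ge1/2$, some choice of $m$ gives an $L^2$ error $O_P(n^{-a(\sigma)+\varepsilon})$ under Condition H. The loss $\varepsilon$ is unnecessary if $\sigma>3/4$.*

*(ii) If $\sigma\ge1/2$, there is $K$ such that, for every deterministic $m_n\to\infty$ with $m_n\le n$, some fixed model in $\mathcal G(s,K)$ has $L^2$ error above $n^{-a(\sigma)-\varepsilon}$ with probability tending to one along a subsequence.*

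*(iii) If $\sigma<1/2$, the statement in (ii) holds with $m_n^{1/2-\sigma}$, which diverges, in place of $n^{-a(\sigma)-\varepsilon}$.*

**Comment 1 (Comparison with least squares).** The minimax exponent is $\sigma/(2\sigma+1)$ [17], and it exceeds $a(\sigma)$ exactly when $\sigma<1$. On $\mathcal G(s,K)$, polynomial least squares has error $O_P(\sqrt{m/n}+m^{-\sigma})$ whenever $m^2\log n=o(n)$ [3]. It is therefore rate-optimal for $\sigma>1/2$ and consistent for every $\sigma>0$.

**Comment 2 (Clipping restores the rate).** Suppose that a bound $|Q|\le B$ on $\mathcal U\times\mathcal X$ is known. By the second claim of Theorem 2, the estimator clipped to $[-B,B]$ has $L^2$ error $O_P(\sqrt{m/n}+m^{-\sigma})$. The lower bound thus concerns the unconstrained estimator analyzed by BCCF.

**Comment 3 (Scope).** The constant $K$ depends on $\varepsilon$, and the least favorable densities are irregular. We do not determine the exponent for a fixed $K$ or for smooth designs with i.i.d. errors. Theorem 3 does not cover data-driven choices of $m$.

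## 4. The Example

We use angles $\theta_j\in[0,\pi]$ defined by $x_j=\sin^2(\theta_j/2)$. Cutting each angle range into $k$ equal parts divides $\mathcal X$ into $m$ *cells* $I$. Let $i_j\ge1$ be the position of $I$ in coordinate $j$, counted from the nearer endpoint. Then, for $x\in I$,
$$|I|\asymp\frac1m\prod_j(\sin\theta_j+1/k)\asymp\frac{i_1\cdots i_d}{m^2},\qquad\text{and hence}\qquad\sum_I|I|^{-1/2}\lesssim m^{3/2}.\tag{4.1}$$

Fix $u\in(0,1)$ and $\kappa\in(0,1/50]$, and set
$$\psi(t)=\Phi(\Phi^{-1}(u)+t)-u,\qquad b=\frac{k^{-s}}{\log k},\qquad S=\{\max_j\theta_j\le k^{5\kappa-1}\},\qquad\mathcal E=b^2|S|^{\kappa}.$$
Thus $|S|\asymp m^{10\kappa-2}$ and $\mathcal E\asymp b^2m^{-2\kappa+10\kappa^2}$.

**Proposition 1 (A design that pushes the fit into a corner).** *There is $K=K(d,u,\kappa)$ with the following property. Let $w_0$ be smooth, with $1\le w_0\le K$ and $w_0=1$ near $\partial\mathcal X$, and let $\tau>0$ be small enough. For all large $k$ there are a weight $w$, a smooth function $g$, a polynomial $p\in\mathcal P$ and a function $e$ such that:*

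*(a) $1\le w\le K$, and $w=w_0$ on $[\tau^2,1-\tau^2]^d$;*

*(b) $g=0$ on $S$, $\|g\|_\infty\lesssim b$, and $\|g\|_{(s)}\to0$;*

*(c) $\mathcal H(p)\lesssim b^2$, and $\|p\|_I\lesssim1+b^2(m|I|)^{2\kappa-2}$ for every cell;*

*(d) $e=0$ outside $S$, $|e|\le1$, and $\|e\|_2^2\lesssim\mathcal E\lesssim\int ep$;*

*(e) $\int w\,\psi(p-g)\,y=-\int ey$ for all $y\in\mathcal P$.*

*The implied constants may depend on $\tau$ and $w_0$.*

Consider the Gaussian model with $f_X=w/\int w$, and subtract $\Phi^{-1}(u)$ from $Y$, so that $Q(u,\cdot)=g$. By (e), the derivative of $L$ at $p$ is a negative multiple of $e$. Convexity gives
$$L(\tilde p)-L(p)\ \ge\ \frac{1}{\int w}\int e\,(p-\tilde p)\qquad\text{for all }\tilde p\in\mathcal P.\tag{4.2}$$
Thus any polynomial that fits nearly as well as $p$ must be large on $S$.

**Comment 4 (Uniform designs).** For a single quantile index, the irregularity can be moved from the design to the errors. Take $X$ uniform. Let $Y-g(X)$ have conditional distribution function
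$$\frac{w(x)}K\,\Phi(\Phi^{-1}(u)+t)+\Big(1-\frac{w(x)}K\Big)G(t),$$
where $G$ has a bounded Lipschitz density and equals $u$ for $|t|\le\|p-g\|_\infty$. Condition H holds with $\mathcal U=\{u\}$, and the derivative of $L$ at $p$ changes only by a constant factor. Hence the inequalities of Theorem 1(ii) also hold for a sequence of heteroscedastic models with uniform design.

## Appendix A. Inequalities for Polynomials

In angle variables, elements of $\mathcal P$ are even trigonometric polynomials of degree less than $k$. Call a positive, even, $2\pi$-periodic weight $\varpi$ *tempered* if
$$\varpi(\theta)\le\varpi(t)\prod_j(1+k|\theta_j-t_j|)\qquad\text{for all }\theta,t.$$

Let $\chi$ be a trigonometric polynomial of degree at most $k$ in each variable. Let $M_\Gamma\chi(\theta)$ be the maximum of $|\chi(z)|$ over complex $z$ with $|z_j-\theta_j|\le\Gamma/k$ for all $j$. Reproducing $\chi$ with a kernel whose Fourier transform is smooth, compactly supported and equal to one on $[-1,1]^d$, we get
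$$M_\Gamma\chi(\theta)\le C_\Gamma\int_{\mathbb R^d}|\chi(t)|\prod_jk(1+k|t_j-\theta_j|)^{-3}\,dt .$$
For tempered $\varpi$ and $\Xi(t)\in\{|t|,t^2,H(t)\}$, Jensen's inequality and Fubini's theorem then give
$$\int\varpi\,\Xi(M_\Gamma\chi)\,d\theta\le C_\Gamma\int\varpi\,\Xi(\chi)\,d\theta,\tag{A.1}$$
where both integrals are over a period.

**Lemma 1 (Cell bounds).** *For $y\in\mathcal P$ and $\Xi$ as above,*
$$\sum_I|I|\,\Xi\big(\|y\|_I+k^{-1}\|\nabla_\theta y\|_I\big)\lesssim\int\Xi(y).\tag{A.2}$$
*Consequently $\|y\|_I\lesssim|I|^{-1/2}\|y\|_2\lesssim m\|y\|_2$, and*
$$\|y\|_\infty\lesssim m\mathcal H(y)^{1/2}+m^2\mathcal H(y),\qquad\|y\|_2\lesssim\mathcal H(y)^{1/2}+m\mathcal H(y).\tag{A.3}$$
*Also, for fixed $A$, the restrictions to a cell of $\{y\in\mathcal P:\|y\|_\infty\le n^A\}$ have a sup-norm $n^{-A}$-net of log-cardinality $O(\log^{d+1}n)$.*

*Proof.* Let $\Sigma$ be the left side of (A.2), and let $\varpi=\prod_j(|\sin\theta_j|+1/k)$, which is tempered. By (4.1), Cauchy's estimate and (A.1), we have $\Sigma\lesssim\int\varpi\,\Xi(y)\,d\theta$. The set where some $|\sin\theta_j|\le\epsilon/k$ contributes at most $C\epsilon\Sigma$ to this integral. Elsewhere, $\varpi\,d\theta\le C_\epsilon\,dx$. Taking $\epsilon$ small proves (A.2).

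The next claims follow from $|I|\gtrsim m^{-2}$ and $\|y\|_2^2\le\mathcal H(y)(1\vee\|y\|_\infty)$.

Finally, Bernstein's inequality gives $|\partial_\theta^\alpha y|\le k^{|\alpha|}n^A$. On a cell, $y$ is therefore within $n^{-A}/2$ of its Taylor polynomial in $\theta$ of degree $C\log n$. Discretizing the $O(\log^dn)$ coefficients gives the net. ∎

Call $G\subset[0,\pi]$ *thick*, with constants $\Gamma,\delta>0$, if every subinterval of $[0,\pi]$ of length $\Gamma/k$ contains an interval of length $\delta/k$ lying in $G$. We identify $G$ with its image in $[0,1]$.

**Lemma 2 (Thick sets).** *If $G$ is thick, $\varpi$ is tempered and $k\ge\Gamma$, then every univariate polynomial $y$ of degree less than $k$ satisfies*
$$\int_0^1\varpi|y|\,dx\le C(\Gamma,\delta)\int_G\varpi|y|\,dx .$$

*Proof.* For each $\epsilon>0$ there is $C$ such that every entire function $\chi$ and every interval $B\subset[0,\Gamma]$ of length $\delta$ satisfy
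$$\max_{[0,\Gamma]}|\chi|\le\epsilon\max_{|z|\le2\Gamma}|\chi|+C\int_B|\chi| .$$
Otherwise, by Montel's theorem, normalized counterexamples would converge to a nonzero holomorphic function that vanishes on an interval.

Cover $[0,\pi]$ by intervals of length $\Gamma/k$ with overlap at most two. Apply the rescaled inequality to $\chi=y\sin\theta$ on each of them and sum. By (A.1),
$$\int_0^\pi\varpi|\chi|\,d\theta\le\epsilon C_\Gamma\int_0^\pi\varpi|\chi|\,d\theta+C'\int_G\varpi|\chi|\,d\theta .$$
Take $\epsilon$ small and use $dx=\frac12\sin\theta\,d\theta$. ∎

## Appendix B. Proof of Proposition 1

Put $\gamma=1-\kappa$. Throughout this appendix $k$ is large in terms of $\tau$. Unless stated otherwise, constants depend only on $d,u,\kappa$, and in particular not on $\tau$ or on the parameter $\lambda$ below. Define
$$W(\theta)=\max\Big\{1,\ \frac{\tau}{|\sin\theta|+1/k}\Big\}^{\gamma}.$$
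The weights $W$ and $1\wedge\lambda W$, for $\lambda>0$, are tempered.

### B.1. One-Dimensional Building Blocks

**Lemma 3 (Amplitude function).** *There is $T(\theta)=\sum_{0\le j\le k/4}t_je^{ij\theta}$ with real coefficients such that*
$$\operatorname{Re}T\asymp|T|\asymp W,\qquad|T'|\le k|T|/10,\qquad t_0\asymp1 .$$

*Proof.* Let $F_N(\theta)=N^{-1}\big(1+2\sum_{j=1}^{N-1}(1-j/N)e^{2ij\theta}\big)$. Its real part is $(\sin N\theta/(N\sin\theta))^2$. This is nonnegative, and at least $4/\pi^2$ when $N|\sin\theta|\le1$. Summation by parts gives
$$|F_N|+|F_N'|/N\lesssim1\wedge(N|\sin\theta|)^{-1}.$$

For $\epsilon\le1/8$, set $T=1+\sum_N(\tau N)^\gamma F_N$, where $N$ runs over the powers of two in $[1/\tau,\epsilon k]$. Put $W_*=\max\{1,\tau\min(\epsilon k,1/|\sin\theta|)\}^\gamma$. Summing geometric series, and using $0<\gamma<1$, we obtain
$$W_*\lesssim\operatorname{Re}T\le|T|\lesssim W_*,\qquad|T'|\lesssim\epsilon kW_*,\qquad1\le t_0\lesssim1,$$
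with constants independent of $\epsilon$. Fix $\epsilon$ so small that $|T'|\le k|T|/10$. Then $W_*\asymp W$. ∎

For $\lambda>0$ define
$$A_\lambda=\lambda T(1+\lambda T),\qquad B_\lambda=\operatorname{Re}(e^{-ik\theta}A_\lambda),\qquad B_\lambda^\circ=B_\lambda-\lambda t_0(1+\lambda t_0)\cos k\theta .$$
As polynomials in $x$, $B_\lambda$ has degree $k$ and $B^\circ_\lambda$ has degree less than $k$. Since $\operatorname{Re}T>0$,
$$|A_\lambda|\asymp\lambda W(1+\lambda W),\qquad|A_\lambda'|\le k|A_\lambda|/5,\qquad|B_\lambda-B_\lambda^\circ|\lesssim|A_\lambda|/W.\tag{B.1}$$
We can write $B_\lambda=|A_\lambda|\cos\phi$ with $\phi=k\theta-\arg A_\lambda$. Here $\phi(0)=0$, $\phi(\pi)=k\pi$ and $4k/5\le\phi'\le6k/5$.

We will also use the following fact.

**(Z)** For each $\eta>0$, the set $\{|B_\lambda^\circ|\le\eta|A_\lambda|\}$ is thick, with constants independent of $\lambda$, $\tau$ and $k$.

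Indeed, $B_\lambda^\circ$ has no frequencies below $k/2$. Hence $\int B^\circ_\lambda(\theta+t/k)\varphi(t)\,dt=0$ for a nonnegative Schwartz function $\varphi\not\equiv0$ with spectrum in $(-1/2,1/2)$. Also, $|B_\lambda^\circ|\lesssim|A_\lambda|$, and $|A_\lambda(\theta+t/k)|/|A_\lambda(\theta)|$ lies between constant multiples of $(1+|t|)^{-2}$ and $(1+|t|)^{2}$. If $|B_\lambda^\circ|>\eta|A_\lambda|/2$ held for all $|t|\le\Gamma$, then $B_\lambda^\circ$ would keep one sign there. For large $\Gamma$ the integral could not vanish. The bound $|(B_\lambda^\circ)'|\lesssim k|A_\lambda|$ now gives (Z).

**Lemma 4 (An annihilator with the signs of $B_\lambda$).** *There is $c_0>0$ with the following property. For each $\lambda>0$ there are a set $G_\lambda$, thick with uniform constants, and a function $h_\lambda$ vanishing outside $G_\lambda$, such that $\int_0^1h_\lambda y\,dx=0$ for all polynomials $y$ of degree less than $k$. On $G_\lambda$,*
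$$|B_\lambda|\ge c_0|A_\lambda|,\qquad h_\lambda B_\lambda>0,\qquad|h_\lambda|\lesssim1\wedge\lambda W,$$
*and $|h_\lambda|\asymp1\wedge\lambda W$ at the points of $G_\lambda$ where $W>1$.*

*Proof.* **Step 1** (Nodes). Let $z_1<\dots<z_k$ be the zeros of $B_\lambda$, and put $z_0=0$ and $z_{k+1}=1$. Each gap $I_l=(z_l,z_{l+1})$ has angular length $\asymp1/k$. For $l=0,\dots,k$ define
$$\nu_l=\gamma+(1-2\gamma)z_l\in[\kappa,\gamma],\qquad\zeta_l=\nu_lz_l+(1-\nu_l)z_{l+1}.$$
The node $\zeta_l$ is at angular distance $\gtrsim1/k$ from both ends of $I_l$. Hence $|B_\lambda(\zeta_l)|\asymp|A_\lambda(\zeta_l)|$.

Let $V(x)=\prod_{l=0}^k(x-\zeta_l)$. A divided difference of order $k$ annihilates polynomials of lower degree, so
$$\sum_{l=0}^k\frac{y(\zeta_l)}{V'(\zeta_l)}=0\qquad\text{whenever }\deg y<k.\tag{B.2}$$
The signs of $V'(\zeta_l)$ alternate, as do those of $B_\lambda(\zeta_l)$.

**Step 2** (Size of the weights). Fix $l$ and write $\zeta=\zeta_l$. The identity
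$$|x-x'|=\sin\tfrac{\theta+\theta'}2\,\big|\sin\tfrac{\theta-\theta'}2\big|$$
shows that $|I_j|/\operatorname{dist}(\zeta,I_j)\lesssim1/|j-l|$ for $j\ne l$. By Taylor's formula,
$$\log|\zeta-\zeta_j|=\nu_j\log|\zeta-z_j|+(1-\nu_j)\log|\zeta-z_{j+1}|+O(|j-l|^{-2}).$$
For $j=l$, the two logarithmic terms on the right add up to $\log|I_l|+O(1)$. Summing over $j$ gives
$$\log\big(|I_l||V'(\zeta)|\big)=\nu_0\log\zeta+(1-\nu_k)\log(1-\zeta)+\sum_{j=1}^k(1+\nu_j-\nu_{j-1})\log|\zeta-z_j|+O(1).$$
Here $\nu_0=\gamma$ and $1-\nu_k=\gamma+O(k^{-2})$, while $1-\zeta\gtrsim k^{-2}$. Moreover $|\nu_j-\nu_{j-1}|\le|I_{j-1}|$, and comparison with $\int_0^1\big|\log|\zeta-t|\big|\,dt$ gives $\sum_j|I_{j-1}|\,\big|\log|\zeta-z_j|\big|=O(1)$. If $b_*$ is the leading coefficient of $B_\lambda$, it follows that
$$|I_l|\,|b_*V'(\zeta_l)|\asymp(\sin\theta)^{2\gamma}|A_\lambda|\qquad\text{at }\zeta_l .$$

Choose a common sign so that $h_l=\pm\lambda^2\tau^{2\gamma}/(b_*V'(\zeta_l))$ has the sign of $B_\lambda(\zeta_l)$. By (B.1),
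$$|h_l|\asymp|I_l|\,(1\wedge\lambda W)\Big(\frac{(\tau/\sin\theta)^\gamma}{W}\Big)^2 .$$
Since $\sin\theta\gtrsim1/k$ at the nodes, the last factor is $\lesssim1$, and it is $\asymp1$ where $\sin\theta\lesssim\tau$.

**Step 3** (Smoothing). The average of $y$ over $[\theta-\delta/k,\theta+\delta/k]$ is again a polynomial in $x$ of degree less than $k$. So (B.2) remains true when each mass $h_l$ is spread uniformly in angle over such an interval around $\zeta_l$. Take $\delta$ to be a small constant. Let $G_\lambda$ be the union of these intervals, and let $h_\lambda$ be the resulting density with respect to $dx$. On the $l$-th interval, $h_\lambda$ has the sign of $h_l$ and $|h_\lambda|\asymp|h_l|/|I_l|$. The claims follow. ∎

### B.2. A One-Sided Inequality in $d$ Dimensions

Let $M>1$ be a large constant and $\vartheta>0$ a small constant, both chosen below. Define
$$\lambda_0=b,\qquad\lambda_j=\vartheta\,\lambda_{j-1}\operatorname{Re}T(\theta_j),\qquad p_j=B^\circ_{\lambda_{j-1}}(x_j),\qquad p=\sum_{j=1}^dp_j .$$
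The function $B^\circ_\lambda$ is quadratic in $\lambda$, and $\operatorname{Re}T$ has degree at most $k/4$. Hence $p\in\mathcal P$. Put
$$\Lambda=b\prod_jW(\theta_j),\qquad\omega=1\wedge\Lambda,\qquad D=\{W\le M\}\subset[0,1],\qquad O=D^d .$$
The interval $D$ contains $[\tau^2,1-\tau^2]$ and lies in a compact subinterval of $(0,1)$ that does not depend on $k$. By (B.1),
$$|p|\lesssim\Lambda(1+\Lambda),\qquad|\psi(p)|\lesssim\omega.\tag{B.3}$$

**Lemma 5 (One-sided inequality).** *The constants $M$ and $\vartheta$ can be chosen so that, for all $y\in\mathcal P$,*
$$\int\omega|y|\lesssim\int_{O^c}(\psi(p)y)_++b\int_O|y| .$$

*Proof.* Let $O_j=[0,1]^j\times D^{d-j}$, so that $O_0=O$ and $O_d=\mathcal X$. Since $\omega\lesssim b$ on $O$, it suffices to prove for each $j$ that
$$\int_{O_j}\omega|y|\lesssim\int_{O_j\setminus O_{j-1}}(\psi(p)y)_++\int_{O_{j-1}}\omega|y|.\tag{B.4}$$

**Step 1** (Good lines). Write $\mathcal A_i=|A_{\lambda_{i-1}}(\theta_i)|$. Call a line parallel to the $j$-th axis *good* if $x_i\in D$ for all $i>j$ and $|p_i|\le\eta\mathcal A_i$ for all $i<j$. Neither condition involves $x_j$.

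Consider a point of a good line with $x_j\notin D$. We choose $M$, $\vartheta$ and $\eta$ in this order.

- By (B.1), $|p_j-B_{\lambda_{j-1}}|\le c_0\mathcal A_j/6$ if $M$ is large.
- For $i>j$ we have $\lambda_{i-1}W(\theta_i)\lesssim\vartheta M\lambda_{i-2}W(\theta_{i-1})$. Hence $\sum_{i>j}|p_i|\le c_0\mathcal A_j/6$ if $\vartheta$ is small.
- For $i<j$ we have $\mathcal A_i\le C(\vartheta)\mathcal A_j$. Hence $\sum_{i<j}|p_i|\le c_0\mathcal A_j/6$ if $\eta$ is small.

Thus $|p-B_{\lambda_{j-1}}|\le c_0\mathcal A_j/2$ at such points.

**Step 2** (The inequality on a good line). Apply Lemma 4 with $\lambda=\lambda_{j-1}$, and drop the subscript from $h$ and $G$. On the line, $\omega\asymp1\wedge\lambda W(\theta_j)$. By Step 1, on $G\setminus D$ the functions $p$ and $h$ have the same sign, and $|\psi(p)|\asymp|h|\asymp\omega$. Since $\int hy\,dx_j=0$,
$$\int_{G\setminus D}|hy|=2\int_{G\setminus D}(hy)_++\int_Dhy\ \lesssim\ \int_{D^c}(\psi(p)y)_++\int_D\omega|y| .$$
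Add $\int_{G\cap D}\omega|y|$ to both sides and apply Lemma 2. This yields
$$\int_0^1\omega|y|\,dx_j\lesssim\int_{D^c}(\psi(p)y)_+\,dx_j+\int_D\omega|y|\,dx_j.\tag{B.5}$$

**Step 3** (From good lines to all lines). Given $x_1,\dots,x_{i-1}$, the set of $x_i$ with $|p_i|\le\eta\mathcal A_i$ is thick by (Z). It does not depend on the later coordinates. Apply Lemma 2 successively in $x_1,\dots,x_{j-1}$. This bounds $\int_{O_j}\omega|y|$ by a constant times the same integral over the union of the good lines. Integrating (B.5) over these lines gives (B.4). ∎

### B.3. Completion of the Proof

**Step 1** (The function $e$). Put $e=\omega\operatorname{sign}(p)1_S$. In this step the constants may depend on $\tau$.

We have $H(\Lambda+\Lambda^2)\lesssim\Lambda^2\lesssim b^2\prod_j(x_j(1-x_j))^{-\gamma}$. Together with (B.3) and (4.1), this proves (c). It also gives $\|e\|_2^2\le\int_S\Lambda^2\lesssim\mathcal E$.

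On $S$ we have $W(\theta_d)\to\infty$ uniformly. Therefore $p=B_{\lambda_{d-1}}(x_d)+o(\mathcal A_d)$ on $S$. Whenever $x_d\in G_{\lambda_{d-1}}$, it follows that
$$\omega|p|\gtrsim\Lambda^2\gtrsim b^2|S|^{-\gamma}.$$
By thickness, such points fill a fixed fraction of $S$. Hence $\int ep\gtrsim\mathcal E$, which proves (d).

**Step 2** (Mollification). Let $\varphi_t$ be a smooth even probability density supported in the ball of radius $t$, obtained by scaling a fixed one. Let $O'$ be the set of points at distance at least $2t$ from $O^c$. By (A.2) with $\Xi=|\cdot|$, for $t\le1/k$,
$$\int_{O'}|y-y*\varphi_t|+\int_{O\setminus O'}|y|\le C(\tau)\,tk\int|y| .$$
Since $\omega\ge b$, we may take $t=c(\tau)/k$ and absorb this term in Lemma 5. Also, $|\psi(p)+e|\lesssim\omega$ by (B.3). We obtain a constant $K=K(d,u,\kappa)$ such that, for all $y\in\mathcal P$,
$$-\int(\psi(p)+e)\,y\le(K-1)\int_{O^c}(\psi(p)y)_++Kb\int_{O'}|y*\varphi_t|.\tag{B.6}$$

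**Step 3** (Duality). Consider the linear functionals
$$y\mapsto\int\big((w_1-1)\psi(p)+v\big)\,y$$
on $\mathcal P$, where $1\le w_1\le K$, $w_1=1$ on $O$, and $v=v_0*\varphi_t$ with $|v_0|\le Kb1_{O'}$. They form a compact convex set whose support function is the right side of (B.6). By the separation theorem, some such pair $(w_1,v)$ satisfies
$$\int\big(w_1\psi(p)+v\big)\,y=-\int ey\qquad\text{for all }y\in\mathcal P .$$

**Step 4** (The model). Take $\tau$ so small that $w_0=1$ on a neighborhood of the closure of $O^c$. Outside $O$, put $w=w_1$ and $g=0$. On $O$, put
$$w=w_0,\qquad g=p-\psi^{-1}\big((\psi(p)+v)/w_0\big).$$
This is well defined for large $k$, because $|\psi(p)+v|\lesssim b$ on $O$. Then $w\psi(p-g)=w_1\psi(p)+v$ everywhere, which proves (a) and (e).

The function $g$ vanishes near $\partial O$, so it is smooth on $\mathcal X$. It also vanishes on $S\subset O^c$. We have $|p|\le C(\tau)b$ on a cube slightly larger than $O$, so Bernstein's inequality gives $|\partial^\alpha p|\lesssim bk^{|\alpha|}$ on $O$. The same bound holds for $v$ by construction, and then for $g$ by the chain rule. By interpolation, $\|g\|_{(s)}\lesssim bk^s=1/\log k$. This proves (b). ∎

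## Appendix C. A Lemma Separating Noise from Approximation

Fix $u$, and write $Q=Q(u,\cdot)$ and $f_0(x)=f_{Y|X}(Q(x)|x)$. Let $Z$ be an orthonormal basis of $\mathcal P$ in $L^2(\mathcal X)$. As in BCCF, put
$$J=\mathrm E[f_0ZZ'],\qquad\mathbb U(u)=n^{-1/2}\sum_iZ(X_i)(u-1\{U_i\le u\}),$$
and define the random polynomial $\xi=\xi_u=Z'J^{-1}\mathbb U(u)/\sqrt n$. It satisfies
$$\int f_Xf_0\,\xi y=\mathbb E_n\big[y(X_i)(u-1\{U_i\le u\})\big]\qquad\text{for all }y\in\mathcal P.\tag{C.1}$$
The eigenvalues of $J$ are $\asymp1$. Doob's inequality for the martingale $\mathbb U(u)/(1-u)$ gives
$$\sup_{u\in\mathcal U}\|\xi_u\|_2\lesssim_P\sqrt{m/n}.\tag{C.2}$$

**Lemma 6 (Recentered objective function).** *Assume H.1–H.2 and $m\le\sqrt n\log^{2d}n$. Fix $A\ge3$ and $q\in\mathcal P$ with $\|q-Q\|_\infty\le b_0$. There is $\ell_0=C\log^Cn$ such that, with probability at least $1-n^{-A}$, the following holds for all $\eta\in(0,1]$ and all $y\in\mathcal P$ with $\|y\|_\infty\le n^A$:*
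$$\begin{aligned}&\big|L_n(q+\xi+y)-L_n(q+\xi)-L(q+y)+L(q)\big|\\&\qquad\le\ell_0\Big\{\eta\big(\mathcal H(y)+b_0^2\big)+\eta^{-1}(m/n)^{3/2}+n^{-1/2}\sum_{I:\,n|I|<\eta^{-4}}|I|^{1/2}\|y\|_I\Big\}.\end{aligned}$$

*Proof.* For a cell $I$, write $N=n|I|\ge1/\ell$, $a=\|y\|_I$ and $v=1\wedge(a+b_0+N^{-1/2})$.

**Step 1** (The linear term). For $x\in I$, Lemma 1 gives $\|Z(x)\|^2\lesssim1/|I|$, and $\|Z\|\lesssim m$ everywhere. So $\xi(x)$ is a sum of independent centered variables with total variance $\lesssim1/N$, each bounded by $CN^{-1/2}m/\sqrt n$. Apply Bernstein's inequality on a grid of polynomial size, using the deterministic bound $\|\nabla_\theta\xi\|_\infty\lesssim km^2$ between grid points. With probability at least $1-n^{-A}/2$, we get $\|\xi\|_I\le\ell N^{-1/2}$ for all cells.

**Step 2** (Decomposition). Define
$$D_{\xi,y}(X,Y)=\int_0^{y(X)}\big(1\{Y\le q(X)+\xi(X)+t\}-1\{Y\le Q(X)\}\big)\,dt .$$
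By (C.1), the difference to be bounded equals
$$(\mathbb E_n-\mathrm E)D_{\xi,y}+\int f_X\int_0^{y}\big[\psi(q-Q+t+\xi\,|\,x)-\psi(q-Q+t\,|\,x)-f_0\xi\big]\,dt\,dx ,$$
where $\mathrm E$ treats $\xi$ as fixed. By H.2, the bracket is at most $C|\xi|\big(1\wedge(b_0+|t|+|\xi|)\big)$ in absolute value. Thus a cell contributes at most $\ell|I|N^{-1/2}av$ to the second term.

**Step 3** (The empirical term). Fix a pair $(\xi,y)$ with $\|\xi\|_I\le\ell N^{-1/2}$. Then $|D_{\xi,y}1_I|\le a$ and $\mathrm E[D_{\xi,y}^21_I]\le\ell|I|a^2v$. Also, $D_{\xi,y}$ is Lipschitz in $(\xi,y)$ for the sup norm.

Apply Bernstein's inequality with a union bound over the cells and over the nets of Lemma 1, taken with mesh $n^{-A-2}$. With probability at least $1-n^{-A}/2$, simultaneously for all cells and all such pairs,
$$\big|(\mathbb E_n-\mathrm E)D_{\xi,y}1_I\big|\le\ell|I|a\big(N^{-1/2}v^{1/2}+N^{-1}\big)+\ell n^{-A-2}.$$
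Since $N^{-1/2}\le\ell v^{1/2}$, the total error is at most $\ell\sum_I|I|N^{-1/2}av^{1/2}+\ell n^{-A-1}$.

**Step 4** (Summation). If $N<\eta^{-4}$, use $v\le1$ and $|I|N^{-1/2}=n^{-1/2}|I|^{1/2}$. If $N\ge\eta^{-4}$ and $a\ge1$, then $N^{-1/2}av^{1/2}\le\eta H(a)$. If $N\ge\eta^{-4}$ and $a<1$, Young's inequality gives
$$N^{-1/2}av^{1/2}\le N^{-1/2}(a+b_0)^{3/2}+aN^{-3/4}\lesssim\eta(a^2+b_0^2)+\eta^{-3}N^{-2}+\eta^{-1}N^{-3/2},$$
and here $\eta^{-3}N^{-2}\le\eta^{-1}N^{-3/2}$. It remains to sum over the cells, using (A.2) and the bound $\sum_I|I|N^{-3/2}\lesssim(m/n)^{3/2}$ from (4.1). ∎

## Appendix D. Proofs for Section 3

Given $\varepsilon$, take $\kappa=\varepsilon/50$ and $K$ from Proposition 1. We index Gaussian models by pairs $(w,g)$, with $f_X=w/\int w$. The weight $w$ ranges over $\{1\le w\le K\}$ with the $L^1$ metric. The function $g$ ranges over the closure, in $\|\cdot\|_{(s)}$, of the polynomials of norm less than one. This is a complete metric space, and its elements belong to $\mathcal G(s,K)$.

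Call $(w_0,g_0)$ a *base pair* if $w_0$ is as in Proposition 1 and $g_0$ is a polynomial of norm less than one. Base pairs are dense. For small $\tau$ and large $k$, Proposition 1 gives a model $(w,g_0+g)$ arbitrarily close to $(w_0,g_0)$. Since $g_0\in\mathcal P$ for large $k$, we may subtract $g_0+\Phi^{-1}(u)$ from $Y$ and use (4.2).

### D.1. Proof of Theorem 1

**Step 1** (Upper bound). By Jackson's theorem [10], there is $q\in\mathcal P$ with $\|q-Q(u,\cdot)\|_\infty\le b_0=Cm^{-\sigma}$. By (2.1), $L(p_u)\le L(q)\lesssim b_0^2$, and hence $\mathcal H(p_u-q)\lesssim b_0^2$. Part (i) follows from (A.3).

**Step 2** (Lower bound). In the model of Proposition 1, (4.2) gives $\int ep_u\ge\int ep\gtrsim\mathcal E$. We also have $g=0$ on $S$ and $\|e\|_2\lesssim|S|^{1/2}\wedge\mathcal E^{1/2}$. By the Cauchy–Schwarz inequality,
$$\|R(u,\cdot)1_S\|_2\gtrsim\mathcal E|S|^{-1/2}+\mathcal E^{1/2}\gtrsim m^{-7\kappa}(mb^2+b).$$
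The sup norm is at least $|S|^{-1/2}\asymp m^{1-5\kappa}$ times this quantity. Both inequalities in (ii) follow for large $m$.

**Step 3** (A single model). For fixed $m$, the function $L$ is strictly convex and coercive, so $p_u$ depends continuously on $(w,g)$. The set of models that satisfy both strict inequalities for some $m\ge j$ is therefore open. By Step 2 it is dense. Baire's theorem gives a model that lies in this set for every $j$. ∎

### D.2. Proof of Theorem 2

Take a finite subset of $\mathcal U$ that is $n^{-5}$-dense and has $O(n^5)$ points. At each of its points $u$, apply Lemma 6 with $A=7$, with $q$ from Jackson's theorem, and with $\eta=c/\ell_0$ for a small constant $c$. Since $n|I|\gtrsim n^\delta$, the last sum in the lemma is empty.

By (2.1), $L(q+y)-L(q)\ge c'\mathcal H(y)-Cb_0^2$. Put $E_0=C'\big(b_0^2+\ell_0^2(m/n)^{3/2}\big)$ with $C'$ large. If $\mathcal H(y)=E_0$, then $\|y\|_\infty\lesssim n$ by (A.3). With probability tending to one, at every grid point and for all such $y$,
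$$L_n(q+\xi+y)-L_n(q+\xi)\gtrsim E_0\ge n^{-3/2}.$$
Moving the quantile index by $n^{-5}$ changes this difference by at most $n^{-5}\|y\|_\infty$, so it stays positive. By convexity, for every $u'\in\mathcal U$ and its nearest grid point $u$,
$$\mathcal H\big(\hat Q(u',\cdot)-q-\xi_u\big)\le E_0 .$$

By H.2, $\|Q(u',\cdot)-Q(u,\cdot)\|_\infty\lesssim n^{-5}$. The second claim of the theorem now follows from (C.2). The first follows from (C.2) and (A.3), because $m^2\le n^{1-\delta}$ implies
$$E_0^{1/2}+mE_0\lesssim b_0+mb_0^2+\ell(m/n)^{3/4}+\ell\,\frac{m^2}{n}\sqrt{m/n}\lesssim\varrho_n .\qquad∎$$

### D.3. Proof of Theorem 3

Fix a base pair. We construct nearby models under which the probability tends to one. By passing to subsequences, we may assume that a single one of the cases below applies for all $n$.

**Step 1** (Variance). Let $\mathbf Z$ be the design matrix. By equivariance, $\hat Q$ is the least squares fit plus a function of the least squares residuals. In a Gaussian model these two parts are independent given the design. Anderson's inequality [1] gives
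$$\mathrm P\big(\|\hat Q-Q\|_2\le r\mid X_1,\dots,X_n\big)\le\mathrm P\big(\|N(0,(\mathbf Z'\mathbf Z)^{-1})\|\le r\mid X_1,\dots,X_n\big).$$
Since $\mathrm E\operatorname{tr}\mathbf Z'\mathbf Z\le Knm$, with probability tending to one at least half of the eigenvalues of $\mathbf Z'\mathbf Z$ are at most $nm^{\varepsilon/3}$. So in every model of the class, the error exceeds $m^{-\varepsilon/3}\sqrt{m/n}$ with probability tending to one.

**Step 2** (Large $m$). Suppose that $m>\sqrt n\log^{2d}n$, and put $t=(n\log n)^{-1/d}$. With probability tending to one, no $X_i$ lies in $[0,t]^d$. Let $C_{k-1}$ be the Chebyshev polynomial, and put
$$y(x)=\prod_jC_{k-1}\Big(\frac{1+t-2x_j}{1-t}\Big).$$
Outside $[0,t]^d$ we have $|y|\le2e^{-2(k-1)\sqrt t}\,y(0)$. Moreover, $y(0)\lesssim m\|y\|_2$ and $k\sqrt t\ge\log^{3/2}n$. Hence $\mathbf Z'\mathbf Z$ has an eigenvalue below $n^{-4}$. By the inequality in Step 1, the error exceeds $n$ with probability tending to one. From now on, assume that $m\le\sqrt n\log^{2d}n$.

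**Step 3** (Ordinary bias). Take $g=g_0+b\sin(4\pi kx_1)$. On each line parallel to the first axis, an element of $\mathcal P$ keeps one sign on at least $k$ of the $2k$ periods of the sine. So the $L^2$ distance from $Q$ to $\mathcal P$ is at least $b/\sqrt8$. Steps 1 and 3 settle the case in which
$$m^{1-2\sigma}<m^{25\kappa}\big(\sqrt{m/n}+m^{-\sigma}\big).$$

**Step 4** (The spike). In the remaining case, use the model of Proposition 1, and put $r=\mathcal E|S|^{-1/2}$. For large $n$,
$$(mn)^{-1/2}\le b^2m^{-24\kappa},\qquad r\ge m^{1-2\sigma-8\kappa}.\tag{D.1}$$
In particular, $r$ is of larger order than $\sqrt{m/n}+b+m^{-\varepsilon}\varrho_n$. Let $\tilde p=\hat Q-\xi$. By (C.2), it suffices to show that $\|\tilde p\|_2>c_1r$ with probability tending to one, for some $c_1>0$.

Work on the event of Lemma 6, with $A=3$, $q=0$, $b_0\asymp b$ and $\eta=m^{-2\kappa}/\ell_0$. Suppose that $\|\tilde p\|_2\le c_1r$. Then both $\tilde p$ and $p$ have sup norm $O(m^2)$, and $\int e\tilde p\le c_1\mathcal E$. For small $c_1$, (4.2) gives
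$$\mathcal D:=L(\tilde p)-L(p)\gtrsim\mathcal E .$$
On the other hand, $L_n(\xi+\tilde p)\le L_n(\xi+p)$. Hence $\mathcal D$ is at most the sum of the bounds in Lemma 6 for $y=\tilde p$ and $y=p$. We show that each of their three terms is $o(\mathcal D)$, which is a contradiction.

*First term.* By (2.1) and Proposition 1(c), $\mathcal H(\tilde p)+\mathcal H(p)\lesssim\mathcal D+b^2$. The term is thus $\lesssim m^{-2\kappa}(\mathcal D+b^2)$. This is $o(\mathcal D)$, because $b^2m^{-2\kappa}\asymp m^{-10\kappa^2}\mathcal E$.

*Second term.* By (D.1), it is at most
$$\ell\,m^{2\kappa}\,\frac{m^2}{n}\,(mn)^{-1/2}\le\ell\,\frac{m^2}{n}\,m^{-20\kappa}\mathcal E .$$
This is $o(\mathcal E)$. Indeed, either $m\le n^{1/3}$, or $m^{-20\kappa}$ is at most a negative power of $n$ while $m^2/n\le\ell$.

*Third term.* By (4.1), the sum is empty unless $m\ge n^{1/3}$. In that case $\ell$ is smaller than any power of $m$, and the sum runs over at most $\ell\eta^{-4}$ cells. For $\tilde p$, the Cauchy–Schwarz inequality and (A.2) bound the term by
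$$\ell\,\eta^{-2}n^{-1/2}r\le\ell\,m^{-\kappa}\mathcal E .$$
For $p$, Proposition 1(c) and (4.1) bound it by
$$\ell\,\frac{\eta^{-6}}{n}+\ell\,b^2\,\frac{m^{1-2\kappa}}{\sqrt n}\sum_{i_1,\dots,i_d\ge1}(i_1\cdots i_d)^{2\kappa-3/2}\ \le\ \ell\,b^2m^{-2\kappa}.$$
Here we used $1/n\le(mn)^{-1/2}$ and (D.1). Both bounds are $o(\mathcal E)$. This proves the first claim of the theorem.

**Step 5** (A single model). For fixed $n$, the law of the data is continuous in $(w,g)$ in total variation. So $\mathrm P(\|\hat Q-Q\|_2>r_n)$ is lower semicontinuous in $(w,g)$. The set of models for which this probability exceeds $1-1/j$ for some $n\ge j$ is therefore open. By Steps 1–4 it is dense. Baire's theorem completes the proof. ∎

### D.4. Proof of Corollary 1

For (i), apply Theorem 2. Take $m\asymp n^{1/(2\sigma+1)}$ if $\sigma\ge1$, and $m\asymp n^{1/(4\sigma-1)}$ if $3/4<\sigma<1$. If $1/2\le\sigma\le3/4$, take $m\asymp n^{1/2-\delta}$ with $\delta$ small.

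For (ii), note that $\varrho_n\ge n^{-a(\sigma)}/\ell$ whenever $m\le\sqrt n\log^{2d}n$, and apply Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$. For (iii), apply Theorem 3 with $\varepsilon=1/2-\sigma$. ∎
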